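# Two Long Gradient Steps Can Replace the Shortcut Prior in a Convolutional ResNet

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a two-layer non-overlapping convolutional ResNet can have a spurious local optimum. Gradient descent is known to avoid it when the teacher's filter is close to the shortcut. We show that a step size schedule can replace this assumption. The schedule is deterministic, is shared by both layers, and is constant except for two consecutive long steps. Outside a small set of initial angles, it finds the global optimum in a number of iterations nearly linear in the number of patches. The long steps eject the iterate from the spurious optimum, which is flat, and leave it near the global optimum, which is sharp. We also show that one long step is not enough, and that two steps taken at time $T$ have a sharp critical length of order $T^{3/2}$. Finally, no periodic schedule succeeds from almost every initialization for all teachers, but a single aperiodic schedule does, in all dimensions.

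## 1 Introduction

Residual networks (ResNets; He et al., 2016) are usually trained with carefully designed step size schedules, such as warmup (Goyal et al., 2017), cyclical step sizes (Smith, 2017) and warm restarts (Loshchilov and Hutter, 2017). Architecture and schedule are tuned together, so it is hard to tell which of them keeps training away from bad local optima.

One line of research isolates this issue in a network with a single convolutional filter and a trainable output layer. Du et al. (2018) show that its loss can have a spurious local optimum, which traps randomly initialized gradient descent (GD) with constant probability. They recover the teacher by trying four sign patterns of the initialization. Cao and Gu (2019) give finite-sample guarantees under conditions on the initialization. Zhou et al. (2019) escape the spurious optimum by injecting noise and annealing it.

Another line studies long gradient steps. Occasional steps beyond the stability threshold accelerate GD on convex problems (Oymak, 2021; Grimmer, 2024; Altschuler and Parrilo, 2025). On certain nonconvex functions, a large constant step size lets GD leave a *sharp* local minimum for a flatter global one (Mohtashami et al., 2023). This mechanism is unavailable in the network above, where the spurious optimum is the flatter of the two.

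We start from Liu et al. (2019), who add an average pooling shortcut to that network:

$$
f(w,a,Z)=\sum_{j=1}^k a_j\,\sigma\!\left(Z_j^\top\frac{\mathbf 1/\sqrt p+w}{\|\mathbf 1/\sqrt p+w\|}\right). \tag{1}
$$

Here $\sigma$ is the ReLU and $Z_1,\dots,Z_k\in\mathbb R^p$ are the input patches. They prove that GD started at $w=0$ reaches accuracy $\delta$ in $\tilde O(k^2\log(1/\delta))$ iterations. Their proof combines a step size warmup with a *shortcut prior*: the teacher's filter lies within angle $\pi/3$ of $\mathbf 1/\sqrt p$. They note that $\pi/3$ can be replaced by any acute angle. Since both a schedule and a prior are used, we ask:

*Can the schedule do the work of the shortcut prior?*

It can. We run GD with a constant step size, take two long steps at a predetermined time, and resume the constant step size. This takes $\tilde O(k\log(1/\delta))$ iterations and covers obtuse angles as well as acute ones. It uses no noise, restarts or loss evaluations.

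The analysis has three stages. In Stage I, the iterate approaches either the global optimum, exponentially fast, or the spurious optimum, at rate $1/t$. In Stage II, the long steps amplify the remaining error. An exponentially small error stays small, whereas an error of order $1/t$ becomes large, and the second step turns it in a useful direction. In Stage III, the iterate converges to the global optimum. The schedule thus distinguishes the two optima by how fast GD approaches them.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\mathbb B_0(r)$ for the closed ball of radius $r$ about $0$, and $|E|$ for Lebesgue measure. The distance from $x\in\mathbb R$ to $2\pi\mathbb Z$ is $\operatorname{fold}(x)$. Throughout, $k,p\ge2$.

## 2 Model and Algorithm

**Model.** The patches are independent $N(0,I)$ vectors. The label is $\sum_j a_j^*\sigma(Z_j^\top v^*)$, where $a^*\ne0$ and $v^*=\mathbf 1/\sqrt p+w^*$ is a unit vector. Let $\phi$ be the angle between $\mathbf 1/\sqrt p+w$ and $v^*$, and put $\varepsilon=\pi-\phi$ and $s=a^\top a^*$. The formula for half the mean squared error (Du et al., 2018, Theorem 3.1; Liu et al., 2019, Appendix A) can be rearranged as

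$$
\mathcal L(w,a)=\tfrac12(a-a^*)^\top H(a-a^*)+D(\phi)\,s, \tag{2}
$$

where

$$
H=\frac{\mathbf 1\mathbf 1^\top+(\pi-1)I}{2\pi},\qquad D(\phi)=\int_0^\phi h(u)\,du,\qquad h(\phi)=\frac{(\pi-\phi)\sin\phi}{2\pi}.
$$

The global optimum is $(\phi,a)=(0,a^*)$. The point $(\pi,\bar a)$ with $\bar a=a^*-\frac12H^{-1}a^*$ is also critical, and it is a spurious local optimum when $\bar a^\top a^*<0$. It is flat in $w$, because $D(\pi)-D(\pi-\varepsilon)\sim\varepsilon^3/(6\pi)$.

**GD with Normalization.** We use the update of Liu et al. (2019). Writing $v_t=\mathbf 1/\sqrt p+w_t$ for the unit filter, it is

$$
v_{t+1}=\frac{v_t-\eta_{w,t}\nabla_w\mathcal L(w_t,a_t)}{\|v_t-\eta_{w,t}\nabla_w\mathcal L(w_t,a_t)\|},\qquad a_{t+1}=a_t-\eta_{a,t}\nabla_a\mathcal L(w_t,a_t), \tag{3}
$$

with nonnegative step sizes. The gradient in $w$ is tangent to the great circle through $v_t$ and $v^*$. Hence, for steps of any length,

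$$
\begin{aligned}
\phi_{t+1}&=\operatorname{fold}\big(\phi_t-\arctan(\eta_{w,t}\,s_t\,h(\phi_t))\big),\\
a_{t+1}&=a_t-\eta_{a,t}\big(H(a_t-a^*)+D(\phi_t)a^*\big).
\end{aligned} \tag{4}
$$

We measure the error by $d_t=\phi_t+\|a_t-a^*\|$, which is at least $\|w_t-w^*\|+\|a_t-a^*\|$. When $w_0=0$, the angle $\phi_0$ is the angle between the shortcut and the teacher's filter, and the shortcut prior says $\phi_0\le\pi/3$.

Our schedule is

$$
\eta_{w,t}=\eta_{a,t}=\begin{cases}S,&t\in\{T,T+1\},\\ \eta,&\text{otherwise.}\end{cases} \tag{5}
$$

We write $\tau=\eta T$.

## 3 Convergence Analysis

**Theorem 1 (Main Result).** *For every $R\ge2$ there are constants $c_R,C_R>0$ with the following property. Suppose $1/R\le\|a^*\|\le R$ and $\|a_0\|\le R$. Run GD with the schedule (5), where*

$$
0<\eta\le \frac{c_R}{k},\qquad \tau\ge C_R\log k,\qquad C_R\,\tau^{3/2}\le S\le e^{c_R\tau}. \tag{6}
$$

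*Then there is an interval $J$ with $|J|\le e^{-c_R\tau}$ such that, for every $\phi_0\in[0,\pi-1/R]\setminus J$,*

$$
d_t\le (kS)^{C_R}\,e^{-c_R\eta(t-T)}\qquad\text{for all }t\ge T.
$$

The schedule depends on the teacher only through $R$. The interval $J$ may depend on $a^*,a_0,\eta$ and $T$. Some exceptional angles are unavoidable: the filter never moves if $\phi_0=\pi$, and $(\phi,a)=(\pi/2,0)$ is a critical point if $\mathbf 1^\top a^*=0$.

**Corollary 2.** *Let $w_0=0$ and let $v^*$ be uniform on the sphere, or fix $v^*$ and let $v_0$ be uniform. Under the assumptions of Theorem 1, its error bound holds with probability at least $1-R^{1-p}-\sqrt p\,e^{-c_R\tau}$.*

*Proof.* The density of $\phi_0$ is proportional to $\sin^{p-2}\phi_0$. It is at most $\sqrt p$, and it gives $[\pi-1/R,\pi]$ mass at most $R^{1-p}$. ∎

For fixed $R$, we therefore reach accuracy $\delta$ with probability at least $1-R^{1-p}-\zeta$ in $O(k\log\frac{kp}{\zeta\delta})$ iterations. The long steps need only have size $O(\log^{3/2}\frac{kp}{\zeta})$.

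To prove Theorem 1, we split the output layer along the eigenspaces of $H$. The eigenvalue on $\mathbf 1^\perp$ is $\lambda_1=\frac{\pi-1}{2\pi}$, and the eigenvalue on $\mathbb R\mathbf 1$ is $\lambda_2=\frac{k+\pi-1}{2\pi}$. Let $P_1,P_2$ be the corresponding projections, and define

$$
A_i=\|P_ia^*\|^2,\qquad s_i=a^\top P_ia^*,\qquad q_i(\phi)=A_i\Big(1-\frac{D(\phi)}{\lambda_i}\Big),\qquad r_i=s_i-q_i(\phi).
$$

Put $A=A_1+A_2$ and $q=q_1+q_2$. Then $s=s_1+s_2$ and $q(\pi)=\bar a^\top a^*$. By (4),

$$
s_{i,t+1}=s_{i,t}-\eta_{a,t}\lambda_i\,r_{i,t}. \tag{7}
$$

So $s_i$ follows the moving target $q_i(\phi)$, and $r_i$ is its lag.

A *short step* is a step of size $\eta\le c_R/k$ in both layers. We write $\mathcal B$ for the set where $|s_1|,|s_2|\le6R^2$. The letters $c,C$ denote positive constants that depend only on $R$ and may change from line to line. The named constants below also depend only on $R$. After all of these are fixed, we choose $c_R$ small and then $C_R$ large. Lemmas 3–6 are proved in Appendix B.

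### 3.1 Stage I: Approach One of the Two Optima

Near the teacher's filter, convergence is linear.

**Lemma 3.** *There is $\theta_1\in(0,\pi/3)$ such that short steps started in $\mathcal B$ with $\phi_0\le\theta_1$ satisfy $d_t\le Cd_0e^{-c\eta t}$.*

The next lemma describes the iterate just before the long steps.

**Lemma 4.** *In the setting of Theorem 1, there is an interval $J$ with $|J|\le Ce^{-c\tau}$ such that each $\phi_0\in[0,\pi-1/R]\setminus J$ leads to one of two cases:*

- *(Global) $d_T\le Ce^{-c\tau}$.*
- *(Spurious) $A_1\ge c$, $\;c/\tau\le\varepsilon_T\le C/\tau$, $\;s_T\le-c$, and $\lambda_i^2r_{i,T}\ge-Ce^{-c\tau}$ for $i=1,2$.*

The exceptional set is an interval because short steps preserve the order of angles. It is short because trajectories that stay away from both optima separate exponentially fast. The last inequality says that the lags are nonnegative up to a negligible error. This fixes the direction in which the long steps act.

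### 3.2 Stage II: Escape the Spurious Local Optimum

Let one and two primes denote values after one and two long steps. Applying (7) twice gives

$$
s_i''=s_i+S\lambda_i(S\lambda_i-2)\,r_i+SA_i\big(D(\phi)-D(\phi')\big). \tag{8}
$$

In the spurious case, the first long step carries the filter past $-v^*$, to a distance $\varepsilon'$ of order $\min\{S/\tau^2,1\}$. The second step adjusts the output layer to this new filter and overshoots, which adds a term of order $S\varepsilon'^3$ to $s_1$. This term is large once $S\gg\tau^{3/2}$.

**Lemma 5.** *Let $K>0$ depend only on $R$. If $C_R$ is large enough, then in the spurious case*

$$
0<\varepsilon_{T+2}\le\pi/2,\qquad s_{1,T+2}\,\varepsilon_{T+2}\ge K,\qquad s_{2,T+2}\ge-R^2.
$$

### 3.3 Stage III: Converge to the Global Optimum

After Stage II the filter is still in the wrong hemisphere, but $a^\top a^*$ is large and positive. It pulls the filter to $v^*$ before it decays.

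**Lemma 6.** *There is $K>0$ with the following property. If $0<\varepsilon_0\le\pi/2$, $s_{1,0}\varepsilon_0\ge K$ and $s_{2,0}\ge-R^2$, then within $C\eta^{-1}\log d_0$ short steps the iterate lies in $\mathcal B$ and has $\phi\le\theta_1$.*

*Proof of Theorem 1.* We have $h(\phi),D(\phi)\le\phi\le\pi$ and $|s|\le R^2+Rd$. So by (4), a step of size $S\ge1$ satisfies

$$
d_{t+1}\le CkS\,d_t, \tag{9}
$$

and a short step satisfies

$$
\|a_{t+1}-a^*\|\le(1-\eta\lambda_1)\|a_t-a^*\|+\eta R\phi_t. \tag{10}
$$

In particular $d_T\le C$, and $d_t\le C(kS)^2$ for all $t$.

Take $J$ from Lemma 4. In the global case, (9) gives $d_{T+2}\le C(kS)^2e^{-c\tau}$, which is at most $\theta_1$ by (6). The iterate is then in $\mathcal B$, and Lemma 3 applies from time $T+2$. In the spurious case, Lemmas 5 and 6 show that Lemma 3 applies after at most $C\eta^{-1}\log(kS)$ further steps. Both cases give the stated bound. ∎

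## 4 Necessity of the Step Size Scheme

We now show that simpler schedules fail. Call the teacher *balanced* if $\mathbf 1^\top a^*=0$. For such a teacher, the initialization ball $\mathbb B_0(|\mathbf 1^\top a^*|/\sqrt k)$ of Liu et al. (2019) is the single point $a_0=0$. We say that GD is *trapped* if $\phi_t>\pi/2$ and $s_t\le0$ for all $t$.

**Theorem 7.** *Fix a balanced teacher with $1/R\le\|a^*\|\le R$. Let $a_0=0$, $\phi_0\in(\pi/2,\pi)$ and $0<\eta\le c_R/k$.*

1. *If $\eta_{a,t}\le2\pi/(\pi-1)$ for all $t$, then GD is trapped, whatever the step sizes $\eta_{w,t}$.*
2. *If the step sizes equal $\eta$ except at one iteration, where they are arbitrary, then GD is trapped.*
3. *Use the schedule (5) with $S=\alpha(\|a^*\|\eta T)^{3/2}$, where $\alpha>0$ is fixed, and let*
$$
\alpha_*=\frac1{\pi-1}\Big(\frac{3}{4\pi^2}\Big)^{1/4}\approx0.245 .
$$
*For all sufficiently large $T$, GD is trapped if $\alpha<\alpha_*$, and $d_t\to0$ if $\alpha>\alpha_*$.*

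Part 1 covers every warmup, decay or layerwise scheme whose output step size stays below $1/\lambda_1$. For these schemes the prior cannot be extended beyond acute angles. Parts 2 and 3 show that neither the number of long steps nor the exponent $3/2$ in Theorem 1 can be reduced.

Repeating the long steps shrinks the exceptional set to a null set, but the repetition must be aperiodic.

**Theorem 8.**

1. *Let $k\ge3$ and let the teacher be balanced. For every periodic sequence $(\eta_{w,t},\eta_{a,t})$, there is a nonempty open set of initial points $(\phi_0,a_0)$ from which $d_t\not\to0$.*
2. *There is one sequence $(\eta_t)$ of positive numbers with the following property. For all $k,p\ge2$ and every teacher, GD with $\eta_{w,t}=\eta_{a,t}=\eta_t$ satisfies $d_t\to0$ for almost every $(\phi_0,a_0)\in[0,\pi]\times\mathbb R^k$.*

The sequence in part 2 comes from a compactness argument, and we do not obtain a rate for it.

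## 5 Discussions

**Related Work.** Compared with Liu et al. (2019), Theorem 1 removes the prior, apart from the exceptional angles, and lowers the iteration bound from $\tilde O(k^2)$ to $\tilde O(k)$. The guarantee of Zhou et al. (2019) covers every initial filter. It needs injected noise and a step size of order at most $k^{-4}p^{-6}$, whereas Corollary 2 depends only logarithmically on $p$.

Three ideas in our analysis come from elsewhere. Repairing an unstable step with many stable ones is the mechanism of Oymak (2021). The use of order preservation in Lemma 4 is in the spirit of cooperative dynamical systems (Hirsch, 1985). Pulling small sets back through GD is standard in work on saddle avoidance (Lee et al., 2016; Muşat and Boumal, 2026).

**Flat and Sharp Optima.** Linear stability suggests that large step sizes select flat minima (Wu et al., 2018), although mini-batch noise can reverse this preference (Ziyin et al., 2022). Here the reversal is deterministic. GD approaches the flat optimum slowly, so a late long step still has a gradient to amplify. This suggests one possible benefit of the lengthening cycles of Loshchilov and Hutter (2017).

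**Long Steps and Restarts.** Unlike a restart, the long steps keep what has been learned. Consider a sum of $N$ branches of the form (1) on independent inputs, with a balanced teacher in each branch and $a_0=0$. The loss is (2), with $H$ of size $Nk$ and the last term summed over branches. The teachers' output vectors, padded with zeros, are orthogonal eigenvectors of $H$ with eigenvalue $\lambda_1$. Hence each branch follows (4) separately.

Now draw the initial filters independently and uniformly. A run with any schedule from part 1 of Theorem 7 succeeds with probability at most $2^{-N}$. If each branch satisfies the assumptions of Theorem 1, a single run of (5) fails with probability at most $N(R^{1-p}+\sqrt p\,e^{-c_R\tau})$.

**Limitations.** Like Liu et al. (2019), we use Gaussian inputs and exact population gradients. We also use the cubic flatness of the spurious optimum, which comes from the ReLU. We do not treat stochastic gradients, leaky activations or deeper networks.

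---

# Supplementary Material

## A Preliminaries

We have $0\le h\le\frac12$, $|h'|\le\frac12$ and $|h''|\le1$ on $[0,\pi]$, and

$$
\frac{\phi}{2\pi}\le h(\phi)\le\frac\phi2,\qquad \frac{\varepsilon^2}{\pi^2}\le h(\pi-\varepsilon)\le\frac{\varepsilon^2}{2\pi}. \tag{11}
$$

The upper bounds in (11) hold on $[0,\pi]$ and the lower bounds on $[0,\pi/2]$. For $x\ge0$ we use $\frac34\min\{x,1\}\le\arctan x\le x$.

Each $q_i$ is nonincreasing, and $|q_i|\le A_i$. Direct evaluation gives

$$
q(\pi/3)\ge\tfrac25A,\qquad q_1(\pi/2)=0,\qquad q_1(\pi)=-\frac{A_1}{\pi-1},\qquad q_2\ge\frac{k-1}{k+\pi-1}A_2\ge\frac{A_2}5.
$$

By (7), the lags satisfy

$$
r_{i,t+1}=(1-\eta_{a,t}\lambda_i)\,r_{i,t}+q_i(\phi_t)-q_i(\phi_{t+1}). \tag{12}
$$

A step of any length rotates the filter by less than $\pi/2$. Therefore

$$
\begin{aligned}
s_t\ge0\text{ and }\phi_t<\pi/2\ &\Longrightarrow\ \phi_{t+1}<\pi/2,\\
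s_t\le0\text{ and }\phi_t>\pi/2\ &\Longrightarrow\ \phi_{t+1}>\pi/2.
\end{aligned} \tag{13}
$$

We take $c_R$ small enough that short steps have $\eta\lambda_2\le\frac12$ and $24R^2\eta\le1$.

**Lemma 9.** *Short steps started in $\mathcal B$ stay in $\mathcal B$ and satisfy the following.*

*(a) $|\phi_{t+1}-\phi_t|\le6R^2\eta\min\{\phi_t,\varepsilon_t\}$, and no folding occurs in (4).*

*(b) If $\varepsilon_0>0$, then $1/\varepsilon_t\le1/\varepsilon_0+4R^2\eta t$.*

*(c) If $\phi_j\le\psi$ for all $j<t$, then $s_t\ge q(\psi)-14R^2e^{-\lambda_1\eta t}$. If $\phi_j\ge\psi$ for all $j<t$, then $s_t\le q(\psi)+14R^2e^{-\lambda_1\eta t}$.*

*Proof.* By (7), $s_{i,t+1}$ is a convex combination of $s_{i,t}$ and $q_i(\phi_t)$, with weight $1-\eta\lambda_i$ on the former. This gives the invariance of $\mathcal B$. It also gives (c), since $q_i$ is nonincreasing and $|s_{i,0}-q_i(\psi)|\le7R^2$. Part (a) follows from $|s_t|\le12R^2$ and (11).

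For (b), (11) gives $\varepsilon_{t+1}\ge(1-y)\varepsilon_t$ with $y=6R^2\eta\varepsilon_t/\pi\le\frac14$. Hence $1/\varepsilon_{t+1}\le(1+2y)/\varepsilon_t\le1/\varepsilon_t+4R^2\eta$. ∎

## B Proof of Theoretical Results

### B.1 Proof of Lemma 3

Choose an integer $t_0\le C/\eta$ with $14R^2e^{-\lambda_1\eta t_0}\le A/5$. By Lemma 9(a), $\phi_t\le C\phi_0$ for $t\le t_0$. Choose $\theta_1$ so that this bound is at most $\pi/3$.

We argue by induction for $t\ge t_0$. Lemma 9(c) with $\psi=\pi/3$ gives $s_t\ge A/5$, and then (11) gives $\phi_{t+1}\le(1-c\eta)\phi_t$. Hence $\phi_t\le C\phi_0e^{-c\eta t}$ for all $t$. Substituting this into (10) proves the lemma. ∎

### B.2 Proof of Lemma 4

The iterate starts in $\mathcal B$, and (10) gives $d_t\le C$ for $t\le T$. Put $n=\lfloor T/2\rfloor$. By Lemma 3, the global case holds whenever $\phi_t\le\theta_1$ for some $t\le n$.

**Step 1: teachers whose spurious optimum is weak or absent.** There is a constant $c'>0$ such that

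$$
q(\pi-\varepsilon)\ge c'\varepsilon^3+\min\{q(\pi),0\}\qquad(0\le\varepsilon\le\pi).
$$

Indeed, if $A_1\le A/10$, then $q\ge A/10$ everywhere. Otherwise $q(\pi-\varepsilon)-q(\pi)\ge\frac{A}{10}(D(\pi)-D(\pi-\varepsilon))$, and (11) applies.

Choose a constant $U$ so large that

$$
\varepsilon_*=\frac1{R+4R^2(U+1)}\quad\text{and}\quad\gamma=\frac{c'\varepsilon_*^3}{4}\quad\text{satisfy}\quad14R^2e^{-\lambda_1U}\le\gamma .
$$

Suppose $q(\pi)>-\gamma$. By Lemma 9(b), $\varepsilon_t\ge\varepsilon_*$ up to time $\lceil U/\eta\rceil$. From then on, induction with Lemma 9(c) gives $s_t\ge4\gamma-\gamma-\gamma=2\gamma$ and $\varepsilon_{t+1}\ge\varepsilon_t$.

Since $h\ge c$ on $[\theta_1,\pi-\varepsilon_*]$, the angle falls by at least $c\eta$ per step until it is at most $\theta_1$. This takes at most $C/\eta\le n$ steps in total. So the lemma holds with $J=\emptyset$.

In the remaining steps we assume $q(\pi)\le-\gamma$. This implies $A_1\ge\gamma$.

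**Step 2: trajectories that come close to $-v^*$.** Since $|q'|\le C$, there is a constant $\varepsilon_b\in(0,\pi/2)$ with $q(\pi-\varepsilon_b)\le-\gamma/2$. Choose an integer $\ell\le C/\eta$ with $14R^2e^{-\lambda_1\eta\ell}\le\gamma/4$. By Lemma 9(a), there is a constant $\theta_2\in(0,\varepsilon_b)$ such that $\varepsilon_{t_0}\le\theta_2$ implies $\varepsilon_t\le\varepsilon_b$ for $t_0\le t\le t_0+\ell$.

Suppose $\varepsilon_{t_0}\le\theta_2$ for some $t_0\le n$. For $t_0+\ell\le t\le T$, induction with Lemma 9(c) gives $s_t\le-\gamma/4$. For such $t<T$, it also gives

$$
\varepsilon_{t+1}\le\varepsilon_t-c\eta\varepsilon_t^2,\qquad\text{so}\qquad 1/\varepsilon_{t+1}\ge1/\varepsilon_t+c\eta .
$$

As $\tau$ is large, this range includes at least the last $T/4$ steps. Thus $\varepsilon_T\le C/\tau$, while Lemma 9(b) gives $\varepsilon_T\ge c/\tau$.

In the same range $\phi_t$ is nondecreasing, so (12) gives $r_{i,t+1}\ge(1-\eta\lambda_i)r_{i,t}$. Therefore

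$$
\lambda_i^2r_{i,T}\ge-7R^2\lambda_i^2e^{-\lambda_i\tau/4}\ge-Ce^{-\lambda_1\tau/8}.
$$

This is the spurious case.

**Step 3: the remaining trajectories.** Let $J$ be the set of $\phi_0$ for which $\theta_1<\phi_t<\pi-\theta_2$ for all $t\le n$. With $a_0$ fixed, define

$$
u_t=\frac{\partial\phi_t}{\partial\phi_0},\qquad m_{i,t}=-\frac{\partial s_{i,t}}{\partial\phi_0}.
$$

Write $h_t=h(\phi_t)$, $h_t'=h'(\phi_t)$ and $x_t=\eta s_th_t$. Differentiating (4) and (7) gives

$$
u_{t+1}=\Big(1-\frac{\eta s_th_t'}{1+x_t^2}\Big)u_t+\frac{\eta h_t\,(m_{1,t}+m_{2,t})}{1+x_t^2},\qquad m_{i,t+1}=(1-\eta\lambda_i)m_{i,t}+\eta A_ih_tu_t .
$$

All coefficients are nonnegative, $u_0=1$ and $m_{i,0}=0$. So $u_t,m_{i,t}\ge0$. Each $\phi_t$ is therefore nondecreasing in $\phi_0$, and $J$ is an interval.

For $\phi_0\in J$ and $t\le n$ we have $h_t\ge c$. Put $z_t=u_t/h_t$. Taylor's formula gives $h_{t+1}=h_t(1-\eta s_th_t'+O(\eta^2))$, with an implied constant depending only on $R$. The terms $\eta s_th_t'$ cancel in the ratio $u_{t+1}/h_{t+1}$, so for $t<n$,

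$$
z_{t+1}\ge(1-C\eta^2)z_t+\tfrac\eta2m_{1,t},\qquad m_{1,t+1}\ge(1-\eta\lambda_1)m_{1,t}+c\eta z_t .
$$

Since $\lambda_1<\frac12$ and $\eta$ is small, $z_t+m_{1,t}$ grows by a factor of at least $1+c\eta$ per step. As $z_0\ge2$, we get $u_n+m_{1,n}\ge ce^{c\tau}$ on $J$. The left side is the derivative of $\phi_n-s_{1,n}$, which is bounded by $\pi+6R^2$ in absolute value. Integrating over $J$ gives $|J|\le Ce^{-c\tau}$. ∎

### B.3 Proof of Lemma 5

Unprimed quantities refer to time $T$. We have $S\lambda_i\ge2$. By Lemma 4, each of $r_i$, $S\lambda_ir_i$ and $S\lambda_i(S\lambda_i-2)r_i$ is at least $-\xi$, where $\xi=CS^2e^{-c\tau}$. By (6), we may assume $\xi\le\min\{|s|/4,1\}$. Then (7) gives

$$
s'\le s+2\xi\le s/2<0 .
$$

**The first long step.** Let $x=S|s|h(\phi)$. By (11) and Lemma 4,

$$
cS/\tau^2\le x\le CS/\tau^2 .
$$

Thus $\arctan x\ge c\tau^{-1/2}\ge4\varepsilon$. The filter passes through $-v^*$, and

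$$
\frac\pi2>\varepsilon'=\arctan x-\varepsilon\ge\max\Big\{3\varepsilon,\ \frac12\min\{x,1\}\Big\}. \tag{14}
$$

**The second long step.** Let $x'=S|s'|h(\phi')$ and $X=\max\{x,1\}$. By (11) and (14), $h(\phi')\ge9\varepsilon^2/\pi^2\ge4h(\phi)$, so $x'\ge2x$. Also $x'\ge cS\varepsilon'^2\ge cS/\tau\ge2$. Hence $x'\ge2X$. The filter passes through $-v^*$ again, and

$$
\frac\pi2>\varepsilon''=\arctan x'-\varepsilon'\ge\arctan(2X)-\arctan X\ge\frac{X}{1+4X^2}\ge\frac1{5X}.
$$

**The output layer.** By (11) and (14),

$$
D(\phi)-D(\phi')\ge\frac{\varepsilon'^3-\varepsilon^3}{3\pi^2}\ge c\varepsilon'^3.
$$

Since $s_2=q_2(\phi)+r_2\ge-\xi$, identity (8) gives $s_2''\ge-2\xi\ge-R^2$. Since $A_1\ge c$, it also gives $s_1''\ge cS\varepsilon'^3-C$.

If $x\le1$, then $X=1$ and $S\varepsilon'^3\ge cS^4/\tau^6\ge cC_R^4$. If $x>1$, then $S\varepsilon'^3\ge S/8\ge c\tau^2X$. In both cases $s_1''\ge5KX$ once $C_R$ is large, and so $s_1''\varepsilon''\ge K$. ∎

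### B.4 Proof of Lemma 6

Take $K\ge30R^2$, and define

$$
b_{i,t}=(1-\eta\lambda_i)^t\max\{s_{i,0},0\},\qquad b_t=b_{1,t}+b_{2,t}.
$$

By (7) and induction, $|s_{i,t}-b_{i,t}|\le R^2$. Let $t_3$ be the first time at which $b_t<4R^2$. Then $t_3\le C\eta^{-1}\log d_0$, the iterate at time $t_3$ lies in $\mathcal B$, and

$$
b_t/2\le s_t\le3b_t/2\qquad(t<t_3).
$$

It remains to show that $\phi_{t_3}\le\theta_1$.

**The angle becomes acute.** Suppose $\varepsilon_t\le\pi/2$ and $b_{1,t}\varepsilon_t\ge K$, as holds at $t=0$. Then $b_t\ge4R^2$, so $t<t_3$. By (11),

$$
\varepsilon_{t+1}=\varepsilon_t+\arctan(\eta s_th(\phi_t))\ge\varepsilon_t+\frac34\min\Big\{1,\frac{\eta K\varepsilon_t}{2\pi^2}\Big\}\ge(1+\eta)\varepsilon_t .
$$

Since $(1+\eta)(1-\eta\lambda_1)\ge1$, we get $b_{1,t+1}\varepsilon_{t+1}\ge K$. Thus $\varepsilon_t$ grows geometrically until a first time $t_1$ with $\phi_{t_1}<\pi/2$. At that time $b_{1,t_1}\ge K/\pi$, so $t_1<t_3$. By (13), $\phi_t<\pi/2$ for $t_1\le t\le t_3$.

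**The angle becomes small.** Let $t_2\le t_3$ be the first time $t\ge t_1$ with $b_t\le1/\eta$. For $t_2\le t<t_3$ we have $\eta s_th(\phi_t)\le\frac34\min\{\phi_t,1\}$. So no folding occurs, and (11) gives $\phi_{t+1}\le(1-\eta b_t/20)\phi_t$. Therefore

$$
\phi_{t_3}\le\frac\pi2e^{-\Sigma/20},\qquad\text{where}\quad\Sigma=\sum_{t_2\le t<t_3}\eta b_t=\sum_{i=1}^2\frac{b_{i,t_2}-b_{i,t_3}}{\lambda_i}.
$$

If $t_2=t_1$, then $\Sigma\ge K/\pi-4R^2$. Otherwise $b_{t_2}\ge(1-\eta\lambda_2)b_{t_2-1}\ge1/(2\eta)$, and

$$
\Sigma\ge\frac{1/(2\eta)-4R^2}{\lambda_2}\ge\frac1{3\eta k}\ge\frac1{3c_R}.
$$

Taking $K$ large and $c_R$ small gives $\phi_{t_3}\le\theta_1$ in both cases. ∎

### B.5 Proof of Theorem 7

For a balanced teacher, $A_2=0$, $s=s_1$ and $q=q_1$. Write $r=r_1$ and $\bar s=q(\pi)=-A/(\pi-1)$. Note that $q(\phi)$ has the sign of $\pi/2-\phi$.

**Part 1.** Suppose $\phi_t>\pi/2$ and $s_t\le0$. Then $\phi_{t+1}>\pi/2$ by (13). Since $\eta_{a,t}\lambda_1\le1$, the value $s_{t+1}$ is a convex combination of $s_t$ and $q(\phi_t)<0$. So $s_{t+1}\le0$.

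**Part 2.** Before the exceptional step, part 1 and Lemma 9(a) show that $\phi_t$ is nondecreasing. Since $r_0=-q(\phi_0)>0$, (12) gives $r_t>0$ up to that step. By (7), the exceptional step cannot increase $s$. By (13), it leaves the angle obtuse. The argument of part 1 applies afterwards.

**Part 3.** All limits are as $T\to\infty$. As in part 2, $r_t>0$ before the long steps, so $s_t$ decreases strictly from $0$. Hence $\varepsilon_T\to0$ and $s_T\to\bar s$. Along the short steps, $1/\varepsilon_{t+1}-1/\varepsilon_t$ tends to $\eta|\bar s|/(2\pi)$. Also $q(\phi_t)-q(\phi_{t+1})=O(\varepsilon_t^4)$ by (11). Together with (12), these facts give

$$
\varepsilon_T\sim\frac{2\pi}{|\bar s|\tau},\qquad r_T=O(\tau^{-4}).
$$

We use the notation of Section B.3. Since $S$ has order $\tau^{3/2}$, we have $s'\to\bar s$ and

$$
\varepsilon'\sim x\sim\frac{2\pi S}{|\bar s|\tau^2},
$$

which has order $\tau^{-1/2}$. Then $x'$ has order $\tau^{1/2}$, so $\varepsilon''\to\pi/2$ from below. In (8), the middle term is $O(1/\tau)$, and

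$$
S\big(D(\phi)-D(\phi')\big)\sim\frac{S\varepsilon'^3}{6\pi}\longrightarrow\frac{4\pi^2}3(\pi-1)^3\alpha^4=\frac{(\alpha/\alpha_*)^4}{\pi-1}.
$$

Consequently,

$$
s''\longrightarrow s_\infty=\frac{A}{\pi-1}\Big(\frac{\alpha^4}{\alpha_*^4}-1\Big).
$$

If $\alpha<\alpha_*$, then for large $T$ we have $s',s''<0$ and $\phi',\phi''>\pi/2$. GD is trapped by the argument of part 1.

If $\alpha>\alpha_*$, then $\phi_{T+3}\to\pi/2-\arctan(\eta s_\infty/4)$ and $s_{T+3}\to(1-\eta\lambda_1)s_\infty>0$. So for large $T$ the iterate enters the set $\{\phi<\pi/2,\ s>0\}$. This set is invariant under short steps, by (7) and (13).

By (7), the iterate also lies in $\mathcal B$ from some time $t_0\ge T+3$ on. After that $\phi_t$ is nonincreasing, and $s_t\ge\min\{s_{t_0},q(\phi_{t_0})\}>0$. Thus $\phi_t\to0$ by (11), and $a_t\to a^*$ by (10). ∎

### B.6 Proof of Theorem 8

**Part 1.** Let $\mu_i$ be the product of $1-\eta_{a,t}\lambda_i$ over one period, and let $\mu=\max_i|\mu_i|$. Each period multiplies the component of $a$ along $\mathbf 1$ by $\mu_2$. It multiplies the component orthogonal to $\mathbf 1$ and $a^*$ by $\mu_1$. So if $\mu\ge1$, convergence fails whenever both components are nonzero. If all $\eta_{w,t}$ vanish, it fails whenever $\phi_0>0$.

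Otherwise, let $W>0$ be the sum of $\eta_{w,t}$ over a period, and put $\rho=\|a-\bar a\|$. We have $\nabla_a\mathcal L=H(a-\bar a)+O(\varepsilon^3)$. For small $(\varepsilon,\rho)$, one period therefore gives

$$
\rho^+\le\mu\rho+O(\varepsilon^3),\qquad \varepsilon^+=\varepsilon+\frac{\varepsilon^2}{2\pi}\big(W\bar s+O(\rho+\varepsilon)\big).
$$

The implied constants depend on the schedule and the teacher. Since $\bar s<0$, we can choose $\hat\rho$ small and then $\hat\varepsilon$ small so that one period maps $\{\rho\le\hat\rho,\ \varepsilon\le\hat\varepsilon\}$ into itself. No trajectory from this set converges to the global optimum.

**Part 2.** Let $X_n=[0,\pi]\times\mathbb B_0(n)$. We first show that finitely many steps cannot concentrate measure, uniformly over bounded teachers.

**Lemma 10.** *Fix $k$, $n$ and a finite list of positive rational step sizes, shared by both layers. Let $F_{a^*}$ be the resulting map on $[0,\pi]\times\mathbb R^k$. For each $\kappa>0$ there is $\kappa'>0$ such that $|X_n\cap F_{a^*}^{-1}(E)|\le\kappa$ whenever $\|a^*\|\le n$ and $E$ is a Borel set with $|E|\le\kappa'$.*

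*Proof.* Each step maps bounded sets to bounded sets, uniformly over $\|a^*\|\le n$. So it suffices to treat one step, of size $\eta$. On $(-\pi/2,3\pi/2)$, taking preimages under folding at most doubles measure, so we may omit the folding.

The unfolded map is real analytic in $y=(\phi,a)$ and $a^*$. Let $\Delta(y,a^*)$ be its Jacobian determinant in $y$. Since $h(\pi)=h'(\pi)=0$, we have $\Delta=\det(I-\eta H)$ at $\phi=\pi$. This is nonzero because $1/\lambda_1$ and $1/\lambda_2$ are irrational. By analyticity, the zero set of $\Delta(\cdot,a^*)$ is null for each $a^*$.

The functions $a^*\mapsto|\{y\in X_n:|\Delta(y,a^*)|\le1/j\}|$ are upper semicontinuous and decrease to $0$ as $j\to\infty$. By Dini's theorem, some $j$ makes this measure at most $\kappa/2$ for all $\|a^*\|\le n$.

The subset of $X_n\times\mathbb B_0(n)$ where $|\Delta|\ge1/j$ is compact. By the inverse function theorem, it is covered by finitely many open sets, say $L$, on each of which $(y,a^*)\mapsto(F_{a^*}(y),a^*)$ is injective. Changing variables bounds the measure of the remaining part of the preimage by $Lj|E|$. Take $\kappa'=\kappa/(2Lj)$. ∎

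We build the schedule in rounds $n=2,3,\dots$. Round $n$ is a finite initial segment of (5), with rational parameters $\eta^{(n)}$, $\tau_n$ and $S_n=\tau_n^2$. Say that a teacher is of class $n$ if $k\le n$ and $1/n\le\|a^*\|\le n$. The dimension $p$ does not enter (4).

Suppose the earlier rounds are fixed. There is $M$ such that they map $X_n$ into $[0,\pi]\times\mathbb B_0(M)$ for every teacher of class $n$. Apply Lemma 10 to these rounds with $\kappa=2^{-n}$, and take the smallest $\kappa'$ over $k\le n$.

Choose $R\ge\max\{n,M\}$ large, then a rational $\eta^{(n)}\le\min\{c_R,1\}/n$, and then a large integer multiple $\tau_n\ge n$ of $\eta^{(n)}$. We can arrange that, for all $k\le n$, condition (6) holds and

$$
\big(1/R+e^{-c_R\tau_n}\big)\,|\mathbb B_0(M)|\le\kappa'.
$$

Make the round long enough that the bound of Theorem 1 is at most $1/n$ at its end.

Fix a teacher. It is of class $n$ for all large $n$. For such $n$, consider the points of $[0,\pi]\times\mathbb B_0(M)$ from which round $n$ ends with $d>1/n$. By Theorem 1 and Fubini's theorem, they form a set of measure at most $\kappa'$. Hence the initial points in $X_n$ for which round $n$ ends with $d>1/n$ have measure at most $2^{-n}$. By the Borel–Cantelli lemma, for almost every initial point, round $n$ ends with $d\le1/n$ for all large $n$.

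It remains to control the iterates inside the rounds. Fix $R_0\ge2$ with $1/R_0\le\|a^*\|\le R_0$, and let $c,C$ now depend on $R_0$. For large $n$, the step size $\eta^{(n)}$ is short for $R_0$, and round $n$ starts with $d\le1/(n-1)$. By Lemma 3, the error stays below $C/(n-1)$ until the long steps, and it is at most $Ce^{-c\tau_n}$ when they begin. By (9) and a second use of Lemma 3, it stays below $Ck^2\tau_n^4e^{-c\tau_n}$ for the rest of the round. Both bounds tend to $0$, so $d_t\to0$. ∎
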